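# SEPARABLE CONVEX PROGRAMMING IN $n$ AFFINE MINIMIZATIONS: POLYTOPES WITH BOUNDED INTEGER EDGE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P\subset\mathbb R^n$ be a polytope accessible only through linear minimization, whose edges are parallel to integer vectors with entries bounded by $\Delta$. Its vertices may have arbitrary real coordinates. It is shown that a differentiable separable convex function can be minimized exactly over $P$ with at most $n$ minimizations over affine manifolds, provided that these subproblems and the problem itself have solutions. The remaining work consists of linear minimizations, exact one-variable operations and arithmetic, and is polynomial in $n$ and $\log\Delta$ alone.

For convex quadratic objectives whose Hessian is diagonally dominant, or is given as a nonnegative combination of rank-one matrices with small integer factors, the result is a reduction to linear minimization. This reduction is strongly polynomial whenever $\log\Delta$ is polynomial in $n$. If such a Hessian is positive definite, any real positive semidefinite matrix of fixed rank may be added to it.

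## 1. Introduction

Cottle and Djang [2] proved that Wolfe's least-distance algorithm [20], the symmetric algorithm of van de Panne and Whinston, and von Hohenbalken's method [19] visit the same feasible points on a least-distance problem. This common method alternates two subroutines: it minimizes a linear function over the polytope, and it minimizes the objective over an affine manifold. Its path can be exponentially long, as Disser and Mosis [5] have shown, following a similar result of De Loera, Haddock and Rademacher [4] for another insertion rule.

This paper asks whether that length is inherent in the two subroutines. For separable objectives on a broad class of polytopes, it is not.

### The Separable Problem (SP)

Call a nonempty polytope $P\subset\mathbb R^n$ a *$\Delta$-polytope* if each edge is parallel to a nonzero integer vector with entries at most $\Delta$ in absolute value. Such vectors will be called *edge vectors*. The integer $\Delta\ge1$ is given.

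Every polytope with 0–1 vertices is a 1-polytope. Every polytope defined by inequalities with coefficients $0,\pm1$ is an $n!$-polytope, however many inequalities there are and whatever their real right-hand sides. The class therefore includes matching, matroid intersection, polymatroid and submodular flow polytopes.

The separable problem (SP) is:

$$\text{minimize}\quad F(x)=\sum_{j=1}^n f_j(x_j)\qquad\text{subject to}\quad x\in P\cap I .$$

Here $I=I_1\times\dots\times I_n$, each $f_j$ is convex and differentiable on the open interval $I_j$, and $|f_j'|\to\infty$ at any finite end of $I_j$. We assume that the SP has a solution. No bound is placed on the curvature of $f_j$, from above or below. The choice $f_j(\xi)=\xi^2/2$ gives the least-distance problem, and $f_j(\xi)=\xi\log\xi+c_j\xi$ gives projection in relative entropy.

Frank and Tardos [6] showed how to make linear optimization over such polytopes independent of the size of the objective coefficients. For nonlinear objectives, bounds independent of the data are known for base polytopes [7,9], for network flows [18], and for separable quadratics over explicit systems with small integer coefficients [3]. The recently reported strongly polynomial algorithms for general linear programming (see [17]) take the constraints as an explicit list. Here $P$ may have exponentially many vertices and exponentially many facets, and neither list is available.

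### Outline of the paper

Section 2 specifies the permitted operations and states the algorithm. Each major cycle makes one affine minimization, and then either stops or passes to a proper face.

Section 3 shows how to carry out a major cycle. Its main result is that the gradient at the unknown solution can be located accurately enough to name a proper face containing that solution.

Section 4 concludes that at most $n$ affine minimizations and polynomially many other operations solve the SP. It then treats quadratic objectives with structured Hessians, for which every operation except linear minimization is arithmetic.

Appendix I adds an arbitrary convex quadratic term of fixed rank to a positive definite structured Hessian. Appendix II shows that linear minimization cannot be replaced by a separation oracle.

## 2. Brief Description of the Algorithm

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Unless other parameters are named, "polynomial" means polynomial in $n$ and $\log(2\Delta)$. A rational vector is *short* if its binary length is polynomial. For a face $G$ of $P$, the face of $G$ on which $p^Tx$ is least is denoted by $G_p$.

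### a. The permitted operations

Besides arithmetic and comparisons, three kinds of operation are used.

**(L) Linear minimization.** Given an integer vector $c$, return a vertex of $P$ minimizing $c^Tx$. Only short vectors $c$ will be submitted.

**(A) Affine minimization.** Given an affine manifold $H$ with direction space $E$, return a point of $H\cap I$ at which the orthogonal projection of $\nabla F$ on $E$ is shortest.

If $F$ attains its minimum on $H\cap I$, operation (A) simply returns a minimizer. The wording also covers quadratics that are unbounded below on $H$. We assume that the requested point exists whenever $H$ is the affine hull of a face meeting $I$. This holds if $F$ is quadratic. It also holds if every $f_j'$ takes all real values.

To describe the third kind, use (L) to find compact intervals $J_j$ such that $P$ lies in the interior of $\prod_j J_j$. Let $g_j^-(t)$ and $g_j^+(t)$ be the least and greatest minimizers of $f_j(\xi)-t\xi$ on $I_j\cap J_j$. Both functions are nondecreasing; $g_j^-$ is continuous from the left and $g_j^+$ from the right. For $\xi\in I_j$ interior to $J_j$,

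$$\xi\ge g_j^-(t)\iff f_j'(\xi)\ge t,\qquad \xi\le g_j^+(t)\iff f_j'(\xi)\le t. \tag{1}$$

Define the compact box

$$B(y,\delta)=\prod_{j=1}^n\,[\,g_j^-(y_j-\delta),\ g_j^+(y_j+\delta)\,],\qquad\delta\ge0 .$$

By (1), for $x\in P$,

$$x\in B(y,\delta)\iff x\in I\ \text{ and }\ \|\nabla F(x)-y\|\le\delta. \tag{2}$$

**(U) Operations in one variable.** Evaluate $g_j^\pm(t)$. Alternatively, given $y$, $a$ and $\beta$, find the least $\delta\ge0$ with $\max\{a^Tx:x\in B(y,\delta)\}\ge\beta$.

The second operation solves one monotone inequality in the single unknown $\delta$. It is requested only when a solution exists.

### b. Flow chart of the algorithm

INITIALIZATION

(0) Set $G=P$.

START MAJOR CYCLE with a face $G$ containing a solution of the SP.

(1) Find the affine hull $H$ of $G$ and its direction space $E$. If $G$ is a point, return it. Otherwise apply (A) to $H$, obtaining $\hat x$. Let $\hat y$ be the orthogonal projection of $\nabla F(\hat x)$ on $E^\perp$.

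OPTIMALITY TEST

(2) Find the least $\delta\ge0$ for which $B(\hat y,\delta)$ meets $G$. If $\delta=0$, return a common point.

REDUCTION OF THE FACE

(3) Compute a short approximation to $(y^*-\hat y)/\delta$, where $y^*$ is the gradient of $F$ at a solution.

(4) Round a multiple of this approximation to an integer vector $p$. Replace $G$ by $G_p$ and return to (1).

### Example

Take the triangle used in [2], with vertices $(0,2)$, $(3,0)$, $(-2,1)$, and let $F(x)=|x|^2/2$.

In the first cycle $\hat x=\hat y=0$. The square $[-\delta,\delta]^2$ first touches the triangle at $\delta=1/2$. Step (3) approximates $(3/13,15/13)$, and step (4) produces a positive multiple of $(1,5)$. The new face is the edge from $(3,0)$ to $(-2,1)$.

In the second cycle $\hat x=(3/26,15/26)$ and $\delta=0$, so this point is returned.

## 3. Analysis of the algorithm applied to the SP

### a. Cones and faces

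Two published results will be used. Their bounds are polynomial in $k$ and in the length of their rational inputs.

**The ellipsoid method** ([10], Theorem 3.2.1). Let $\rho,\nu>0$ be rational. The method proposes polynomially many rational centers $c\in\mathbb R^k$ of polynomial length. For each it is handed a vector $w\ne0$, and it reads only polynomially many binary digits of $w/\|w\|$. It ends with an ellipsoid of volume at most $\nu$, described by rational data of polynomial length. This ellipsoid contains every $\zeta$ with $|\zeta|\le\rho$ that satisfies all the inequalities $w^T(\zeta-c)\ge0$. (For $k=1$, use bisection.)

**Simultaneous approximation** ([14], Proposition 1.39). Given $\alpha\in\mathbb Q^k$ and rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^k$ and an integer $q$ with

$$1\le q\le 2^{k^2}\varepsilon^{-k},\qquad \|p-q\alpha\|\le\varepsilon .$$

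A real $\alpha$ with $\|\alpha\|\le1$ is handled by applying this result, with $\varepsilon/2$, to a sufficiently accurate truncation.

Such an approximation preserves inequalities with small integer coefficients. If $a,p\in\mathbb Z^n$ and $n\|a\|\,\|p-q\alpha\|<1$, then

$$a^T\alpha\ge0\ \Longrightarrow\ a^Tp\ge0, \tag{3}$$

because $a^Tp$ is an integer greater than $-1$.

Put $D(t)=n!\,t^n$, and define

$$\Gamma=D(\Delta),\qquad K=n\,D(D(\Gamma)).$$

Both integers are short.

**Lemma 3.1.** Let $t\ge1$.

1. If a cone is defined by homogeneous inequalities with integer coefficients bounded by $t$, its intersection with any closed orthant is generated by integer vectors of norm at most $D(t)$. Hence so is the cone.
2. A cone generated by integer vectors of norm at most $t$ is defined by inequalities with integer coefficients bounded by $D(t)$.
3. At every point of a $\Delta$-polytope, the cone of feasible directions is generated by edge vectors. The polytope is defined by inequalities $a^Tx\ge\beta$ with $a$ integer, $\|a\|\le\Gamma$ and $\beta$ real.

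Proof: The intersection in part 1 is pointed, and Cramer's rule gives integer generators of its extreme rays within the stated bound. Part 2 follows by applying part 1 to the dual cone.

At a vertex, the feasible directions are generated by the incident edges. At any other point, take this cone at a vertex of the smallest face containing the point, and add the direction space of that face. That space is also spanned by edge vectors. Finally, a polytope is the intersection of its cones of feasible directions, translated to their vertices, and part 2 applies to each of these. ∎

**Lemma 3.2.** Suppose that $G$ is obtained from $P$ by at most $n+1$ successive restrictions $G\mapsto G_p$ with short integer vectors $p$.

1. A short linear function can be minimized over $G$ by one operation (L) with a short objective.
2. The affine hull of $G$, with a short integer basis of its direction space $E$, can be found in polynomially many operations.

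Proof:

(1) Consider a single restriction. Let $c$ be integer, put $M=n\Delta\|c\|+1$, and let the vertex $v$ minimize $(Mp+c)^Tx$ over $G$. Every edge vector $e$ leaving $v$ satisfies $Me^Tp+e^Tc\ge0$ and $|e^Tc|<M$. Thus $e^Tp\ge0$, and so $v\in G_p$. Since $p^Tx$ is constant on $G_p$, the vertex $v$ minimizes $c^Tx$ there. Each restriction adds only a polynomial amount to the length of the objective.

(2) Fix a vertex $v_0$ of $G$. Suppose that a subspace $E'\subseteq E$ with a short integer basis is known, starting from $E'=\{0\}$. Minimize and maximize over $G$ each vector in a short integer basis of $E'^\perp$. Either all these functions are constant on $G$, so that $E'=E$, or we find a vertex $v$ with $v-v_0\notin E'$.

In the second case, choose $\dim E'$ coordinates that parametrize $E'$. Subtract from $v-v_0$ the vector of $E'$ that agrees with it in these coordinates, and normalize the result to a vector $\alpha\in E$ with $\|\alpha\|=1$. Find a short integer $p$ and an integer $q\ge1$ with $\|p-q\alpha\|\le1/(2n\Gamma)$.

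By Lemma 3.1(2) and implication (3), $p\in E$. The vector $p$ is nonzero and vanishes in the chosen coordinates, so $p\notin E'$. Adjoin it to the basis. This happens at most $n$ times. ∎

### b. The optimality test

Let $Z(R)$ be the set of points $p/q$ with $p\in\mathbb Z^n$, $\|p\|\le R$ and $q\in\{1,\dots,R\}$.

**Definition.** A pair $(u,w)$ *eliminates* the point $z$ if $w^T(z-u)\le0$.

The next lemma is the dimension reduction technique of Grötschel, Lovász and Schrijver [10]; see also Jiang [13]. A proof is included because the answers below are real vectors and need not come from a fixed convex function.

**Lemma 3.3.** There is a procedure that proposes rational points $u$, receives for each an arbitrary answer $w\in\mathbb R^n$, and stops only when every point of $Z(R)$ has been eliminated. The number of operations and the lengths of the proposals are polynomial in $n$ and $\log(2R)$. An answer is used only by comparing rational linear combinations of its entries.

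Proof: Set

$$\varepsilon=\frac1{4(n+1)R^2},\qquad \bar q=2^{(n+1)^2}\varepsilon^{-(n+1)},\qquad\theta=\frac1{2R\bar q}.$$

We maintain an affine manifold $S$, defined by integer equations, that contains all points not yet eliminated. Initially $S=\mathbb R^n$. If $S$ is a single point, proposing that point eliminates it.

Otherwise choose $k=\dim S$ coordinates $\zeta$ that parametrize $S$. Run the ellipsoid method in these coordinates with $\rho=nR$, proposing the points of $S$ that correspond to its centers. If an answer is orthogonal to the direction space of $S$, it eliminates all of $S$, and we stop. Any other answer, restricted to $S$, supplies a cut valid for all surviving points.

Take $\nu$ small enough that the final ellipsoid $\{\zeta:(\zeta-c)^TC(\zeta-c)\le1\}$ has $\det C\ge\theta^{-2k}$. By Hadamard's inequality, the largest diagonal entry $C_{ii}$ is at least $\theta^{-2}$. Let $a$ be column $i$ of $C$ divided by $C_{ii}$. Then $\|a\|=1$ and $a^TC^{-1}a=1/C_{ii}\le\theta^2$. Hence $|a^T\zeta-a^Tc|\le\theta$ on the ellipsoid.

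Apply simultaneous approximation to $(a,-a^Tc)$ with accuracy $\varepsilon$, obtaining an integer vector $(p,p_0)$. Since $\|a\|=1$, we have $p\ne0$. Every surviving point satisfies

$$|p^T\zeta+p_0|\le\bar q\theta+\varepsilon(kR+1)<1/R .$$

The left side is a fraction with denominator at most $R$, so it is zero. Adjoin this equation to $S$, lowering its dimension.

The length of the new equation is polynomial in $n$ and $\log(2R)$, independently of the earlier equations. There are at most $n$ such reductions. ∎

**Proposition 3.4.** Let $G$ be as in Lemma 3.2. Let $B(\delta)$, $\delta\ge0$, be an increasing family of nonempty compact boxes, some member of which meets $G$. Suppose that we can compute their endpoints, and also the least $\delta$ with $\max\{a^Tx:x\in B(\delta)\}\ge\beta$ whenever that inequality is solvable. Then there is a least $\delta$ for which $B(\delta)$ meets $G$, and it can be found in polynomially many operations.

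Proof: Start with $\delta=0$ and run Lemma 3.3 with $R=\Gamma$. Answer a proposal $u$ as follows.

- Find a vertex $v$ minimizing $u^Tx$ over $G$.
- Increase $\delta$, if necessary, to the least value for which some corner $b$ of $B(\delta)$ has $u^Tb\ge u^Tv$.
- Return $w=v-b$. Thus $w^Tu\le0$.

A box that meets $G$ contains a point $x$ with $u^Tx\ge u^Tv$. Consequently $\delta$ never exceeds the parameter of such a box.

Suppose that the final box $B(\delta)$ misses $G$. The edges of a Minkowski sum are parallel to edges of its summands, so $G-B(\delta)$ is a $\Delta$-polytope. It does not contain the origin. By Lemma 3.1(3), there is an integer $z$ with $\|z\|\le\Gamma$ such that $z^Tx>0$ throughout $G-B(\delta)$.

Every answer $w$ belongs to this polytope, since the boxes are nested. Therefore $w^Tz>0\ge w^Tu$ for every proposal, and $z$ was never eliminated. This contradicts Lemma 3.3. ∎

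**Corollary 3.4.1.** Given a compact box $B=\prod_j[l_j,r_j]$, one can decide whether $B$ meets $G$, and find a common point if it does, using polynomially many arithmetic operations and operations (L).

Proof: Apply Proposition 3.4 to $B+[-\delta,\delta]^n$ and test whether the result is zero. If it is, apply the proposition again with the first side of $B$ replaced by $[l_1,\min(l_1+\delta,r_1)]$. At the least $\delta$, every common point has $x_1=l_1+\delta$. Fix this coordinate and continue with the others. ∎

These two results implement step (2).

### c. Locating the optimal gradient

Let $G$ be a face containing a solution $x^*$ of the SP, and let $H$ be its affine hull. Put $y^*=\nabla F(x^*)$. Then $x^*$ minimizes $(y^*)^Tx$ over $G$.

**Definition.** Let $S$ be either $G$ or $H$. We call $(x,y)$ an *$\eta$-pair for $S$* if $x\in S\cap I$, the point $x$ minimizes the linear function $y^T(\cdot)$ over $S$, and $\|\nabla F(x)-y\|\le\eta$.

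The following estimate is the reason that no property of the $f_j$ enters the operation count.

**Lemma 3.5.** If $(x',y')$ is an $\eta'$-pair and $(x'',y'')$ is an $\eta''$-pair for the same set $S$, then

$$\|y'-y''\|\le K(\eta'+\eta'').$$

Proof: Let $N(x)$ be the cone of linear objectives minimized over $S$ at $x$. It is dual to the cone of feasible directions at $x$, which is generated by edge vectors for both choices of $S$. By Lemma 3.1(1), the cone $N(x')-N(x'')$ is generated by integer vectors of norm at most $\Gamma$. It contains $y'-y''$, and each of its members $z$ satisfies

$$z^T(x'-x'')\le0. \tag{4}$$

Intersect this cone with a closed orthant containing $y'-y''$. Lemma 3.1 and Carathéodory's theorem give

$$y'-y''=\sum_i\alpha_iz^i,\qquad\alpha_i>0,$$

with at most $n$ terms. Each $z^i$ is a nonzero integer vector in the intersection, of norm at most $D(D(\Gamma))$.

Suppose that $\alpha_i>\eta'+\eta''$ for some $i$. There is no cancellation in the sum. Thus $z^i_j>0$ implies $y'_j-y''_j>\eta'+\eta''$. This gives $f_j'(x'_j)>f_j'(x''_j)$, and hence $x'_j>x''_j$. Likewise $z^i_j<0$ implies $x'_j<x''_j$. It follows that $(z^i)^T(x'-x'')>0$, contrary to (4).

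Every $\alpha_i$ is therefore at most $\eta'+\eta''$, and the bound follows. ∎

For the rest of this section, $\hat x$, $\hat y$ and $\delta$ are those of steps (1) and (2), and $\delta>0$. Define

$$u^*=(y^*-\hat y)/\delta .$$

The next result shows that $u^*$ is bounded and that a definite part of it lies along the face.

**Proposition 3.6.** We have $\|u^*\|\le K$, and the Euclidean distance from $u^*$ to $E^\perp$ is at least $1/(3K)$.

Proof: The function $\hat y^Tx$ is constant on $G$. By (2), any $x\in G\cap B(\hat y,\delta)$ therefore gives a $\delta$-pair $(x,\hat y)$ for $G$. Comparison with the 0-pair $(x^*,y^*)$ yields $\|y^*-\hat y\|\le K\delta$.

Let $y^0$ be the projection of $y^*$ on $E^\perp$, and put $\eta=|y^*-y^0|$. Since $x^*\in H\cap I$, the definition of (A) gives $|\nabla F(\hat x)-\hat y|\le\eta$. Thus $(\hat x,\hat y)$ and $(x^*,y^0)$ are both $\eta$-pairs for $H$, and $\|y^0-\hat y\|\le2K\eta$.

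By (2), the box $B(\hat y,\|y^*-\hat y\|)$ contains $x^*$. Minimality of $\delta$ now gives

$$\delta\le\|y^*-\hat y\|\le\eta+2K\eta\le3K\eta .$$

The distance from $u^*$ to $E^\perp$ is $\eta/\delta$. ∎

**Proposition 3.7.** For any short positive integer $M$, polynomially many arithmetic operations and operations (L) and (U) produce a short vector $\tilde u$ with $\|\tilde u-u^*\|\le K/M$.

Proof: Put $\tau=\delta/M$. Call $u\in\mathbb R^n$ *acceptable* if $G_u$ meets $B(\hat y+\tau u,\tau)$. A common point, together with $\hat y+\tau u$, is then a $\tau$-pair for $G$. By Lemma 3.5, every acceptable $u$ satisfies

$$\|u-Mu^*\|\le K. \tag{5}$$

It suffices to find a short acceptable $u$ and set $\tilde u=u/M$. Corollary 3.4.1, applied to $G_u$, tests whether a short $u$ is acceptable. We shall generate a polynomial list of candidates, at least one of which passes the test.

Let $\psi_j$ be a continuous function on $\mathbb R$ with slope $g_j^+(\hat y_j+\tau k)$ on $[k,k+1]$ for each integer $k$. It is convex. Define

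$$\Psi(u)=\sum_j\psi_j(u_j)-\min_{x\in G}u^Tx .$$

The values of $\Psi$ will not be computed. We need three facts about this convex function.

*It attains its minimum.* By (1), the slopes of $\psi_j$ exceed $x_j^*$ far enough to the right and are below $x_j^*$ far enough to the left. Hence

$$\Psi(u)\ge\sum_j\bigl(\psi_j(u_j)-u_jx_j^*\bigr)\to\infty\quad\text{as }\|u\|\to\infty .$$

*Every minimizer is acceptable.* The condition $0\in\partial\Psi(u)$ says that some $x\in G_u$ has $x_j\in\partial\psi_j(u_j)$ for all $j$. By monotonicity of $g_j^\pm$,

$$\partial\psi_j(u_j)\subseteq[\,g_j^-(\hat y_j+\tau u_j-\tau),\ g_j^+(\hat y_j+\tau u_j+\tau)\,].$$

*Some minimizer belongs to $Z(R)$, where $R=\Gamma K(M+1)$.* The hyperplanes $u_j=k$ ($k$ an integer) and $e^Tu=0$ ($e$ an edge vector) divide space into bounded cells. The function $\Psi$ is affine on each closed cell, because optimality of a vertex of $G$ depends only on the signs of the numbers $e^Tu$. Some minimizer $z$ is therefore a vertex of a cell. By Cramer's rule its coordinates have a common denominator at most $\Gamma$. By (5) and Proposition 3.6, $\|z\|\le K(M+1)$.

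Now run Lemma 3.3 with this $R$. For a proposal $u$, find a vertex $v$ of $G_u$ and answer with

$$w_j=v_j-g_j^+(\hat y_j+\tau\lfloor u_j\rfloor),\qquad j=1,\dots,n .$$

Then $-w\in\partial\Psi(u)$. Some pair $(u,w)$ eliminates the minimizer $z$, and for that pair

$$\Psi(z)\ge\Psi(u)-w^T(z-u)\ge\Psi(u).$$

This proposal is itself a minimizer, and so it is acceptable. ∎

The main result of the section follows.

**Theorem 3.8.** If $\delta>0$, polynomially many arithmetic operations and operations (L) and (U) produce a short integer vector $p$ such that $G_p$ is a proper face of $G$ containing $x^*$. The bound on the length of $p$ depends only on $n$ and $\Delta$.

Proof: Set

$$\varepsilon=\frac1{8nK},\qquad\bar q=2^{n^2}\varepsilon^{-n},\qquad M=\bar qK/\varepsilon .$$

Compute $\tilde u$ by Proposition 3.7. Simultaneous approximation gives $p$ and $1\le q\le\bar q$ with $\|p-q\tilde u\|\le\varepsilon$. Consequently

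$$\|p-qu^*\|\le\varepsilon+\bar qK/M=\frac1{4nK}. \tag{6}$$

In particular, $\|p\|\le\bar qK+1$.

The feasible directions of $G$ at $x^*$ are generated by edge vectors $e$. Each has $e^Ty^*\ge0$ and $e^T\hat y=0$, so $e^Tu^*\ge0$. Since $K\ge\Delta$, (3) and (6) give $e^Tp\ge0$. Thus $x^*\in G_p$.

By (6), $|p-qu^*|\le1/(4K)$. By Proposition 3.6, the distance from $qu^*$ to $E^\perp$ is at least $1/(3K)$. Hence $p\notin E^\perp$, and $G_p\ne G$. ∎

**Remarks**

1. Lemma 3.5 uses the cone decomposition argument of Cook, Gerards, Schrijver and Tardos [1], here in the space of gradients. Hochbaum and Shanthikumar [12] developed proximity arguments for separable convex functions.

2. Steps (1) and (2) solve an equality-constrained problem and measure its error in order to find the next relevant scale. This idea comes from the trial-and-error step of Végh's flow algorithm [18]. That algorithm progresses by identifying arcs that carry flow. Here progress is measured by the dimension of a face, so the number of facets is irrelevant.

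3. The use of simultaneous approximation to preserve signs is due to Frank and Tardos [6]. In their setting the vector to be rounded is part of the input. Propositions 3.6 and 3.7 allow it to be the gradient at an unknown point.

## 4. Reduction to linear and affine minimization

Fix a solution $x^*$. By Theorem 3.8, it belongs to every face $G$ generated by the algorithm. In particular, each such face meets $I$, and some box $B(\hat y,\delta)$ meets it. All the requested operations are therefore well defined.

If the algorithm stops in step (1), then $G=\{x^*\}$. If it stops in step (2), the returned point $x$ satisfies $\nabla F(x)=\hat y\in E^\perp$. Convexity gives

$$F(x^*)\ge F(x)+\hat y^T(x^*-x)=F(x),$$

so $x$ is a solution. In every other major cycle the dimension of $G$ decreases. We have proved the following.

**Theorem 4.1.** Let $P$ be a $\Delta$-polytope, and let $F$ satisfy the assumptions of Sections 1 and 2a. The algorithm finds an exact solution of the SP using

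1. at most $\dim P\le n$ affine minimizations (A), and
2. a number of linear minimizations (L), one-variable operations (U), arithmetic operations and comparisons that is polynomial in $n$ and $\log(2\Delta)$.

Every objective submitted to (L) is a short integer vector. The bounds depend neither on $F$ nor on the number or coordinates of the vertices of $P$.

Now let $f_j(\xi)=\frac12d_j\xi^2+c_j\xi$ with $d_j\ge0$. Operation (A) is then a linear least-squares problem. If $d_j>0$, both $g_j^\pm(t)$ equal the point of $J_j$ nearest to $(t-c_j)/d_j$. If $d_j=0$, they jump between the ends of $J_j$ at $t=c_j$. The inequality in (U) therefore involves a monotone piecewise linear function with at most $2n$ breakpoints, and it is solved by examining the pieces. Thus (A) and (U) reduce to polynomially many arithmetic operations.

The objective need only be separable in suitable integer linear forms. Suppose that we are given a representation

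$$Q=\sum_{i=1}^r d_i\,a_ia_i^T,\qquad d_i\ge0,\quad a_i\in\mathbb Z^n,\quad\|a_i\|\le\Delta . \tag{7}$$

The image of $P$ under $x\mapsto(x,a_1^Tx,\dots,a_r^Tx)$ is an $n\Delta^2$-polytope. Linear minimization over it is one operation (L) over $P$. In the new coordinates, $\frac12x^TQx+c^Tx$ is separable.

For rational data, the numbers do not grow from cycle to cycle, because only the short vectors $p$ are carried forward. Within a cycle, $\hat x$ and $\hat y$ solve linear systems formed from the data, a vertex and a short basis. Each new value of $\delta$ is computed afresh from $\hat y$, the data, a vertex and a short proposal. The answers supplied to Lemma 3.3 are formed directly from these quantities. The coordinates fixed in Corollary 3.4.1 are those of a vertex of $G\cap B$. All these numbers have polynomial length in the data. The quadratic case can now be stated.

**Theorem 4.2.** Let $P$ be a $\Delta$-polytope, let $Q$ be given in the form (7), and let $c\in\mathbb R^n$. An exact minimizer of $\frac12x^TQx+c^Tx$ over $P$ can be found with a number of arithmetic operations, comparisons and operations (L) polynomial in $n$, $r$ and $\log(2\Delta)$.

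If the data and the vertices of $P$ are rational, all intermediate numbers have length polynomial in these parameters, the length of the data, and the largest length of a vertex.

**Corollary 4.2.1.** The conclusion of Theorem 4.2 holds, with $r=O(n^2)$, for every symmetric diagonally dominant $Q$ with nonnegative diagonal. It holds for every positive definite $Q$ if the bounds may also depend polynomially on $\log(2\kappa)$, where $\kappa$ is the condition number of $Q$.

Proof: In the first case,

$$x^TQx=\sum_{i<j}|q_{ij}|\,(x_i+\operatorname{sgn}(q_{ij})x_j)^2+\sum_i\Bigl(q_{ii}-\sum_{j\ne i}|q_{ij}|\Bigr)x_i^2 .$$

In the second case, put $\mu=1/(2\operatorname{tr}Q^{-1})$. Symmetric elimination with largest diagonal pivots gives

$$Q-\mu\,\mathrm{Id}=\sum_{i=1}^nh_il_il_i^T,\qquad h_i>0,\quad\|l_i\|=1,\quad\sum_ih_i\le\operatorname{tr}Q .$$

Let $T$ be the least power of 2 with $T\ge2n\operatorname{tr}Q/\mu$. Then $T\le8n^3\kappa$. Round $Tl_i$ to a nearest integer vector $a_i$, using bisection. The matrix $Q-\sum_i(h_i/T^2)a_ia_i^T$ differs from $\mu\,\mathrm{Id}$ by at most $\operatorname{tr}Q/T\le\mu/(2n)$ in each entry. It is therefore diagonally dominant with positive diagonal. This gives (7) with $\Delta$ replaced by $\max(\Delta,T)$. ∎

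**Corollary 4.2.2.** Convex quadratic programs with a diagonal or diagonally dominant Hessian are solvable in strongly polynomial time over

1. any class of 0–1 polytopes admitting linear minimization in polynomial time, and
2. submodular flow polytopes with finite capacities, the submodular function being given by an evaluation oracle.

Proof: In the first case $\Delta=1$, and (L) receives only vectors of length polynomial in $n$. In the second case $\Delta\le n!$, and linear minimization is strongly polynomial [6]. ∎

**Remarks**

1. Theorem 4.1 extends to all $\Delta$-polytopes a feature of the decomposition algorithms of Fujishige [7] and Groenevelt [9] for polymatroids: linearly many equality-constrained problems suffice for a separable convex objective. Submodularity is not used.

2. Granot and Skorin-Kapov [8] solved separable quadratic programs in time independent of the right-hand side and the linear costs. Cui, Li and Miao [3] removed the dependence on the quadratic weights. Both bounds are polynomial in the length of an explicit constraint matrix.

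3. For general $f_j$, some operations beyond arithmetic are unavoidable. The solution may be irrational, and Hochbaum [11] showed that even approximate solutions cannot in general be computed in strongly polynomial time. Theorem 4.1 confines this difficulty to (A) and (U).

4. The polynomial bounds have large degree, and no claim of practical efficiency is made. We have not obtained a bound independent of the data for arbitrary real Hessians, or for the general pseudoconcave objectives of [19]. Appendix I goes part of the way.

## Appendix I: On quadratic terms of fixed rank

The restriction to integer factors in (7) can be dropped for a fixed number of terms. The argument uses the parametric search of Megiddo [15], in the multidimensional form of Norton, Plotkin and Tardos [16].

Observe first that the algorithm of Theorem 4.2 treats $c$ affinely. The quantities $\hat x$, $\hat y$, $\delta$ and $\tau$, the box endpoints, and the answers $w$ are only added, compared, and multiplied by numbers that do not involve $c$. The proposals and the objectives submitted to (L) depend on $c$ only through the outcomes of comparisons. Once those outcomes are fixed, every compared quantity, and the output, is an affine function of $c$.

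Let $Q$ be given by (7) and be positive definite. Let $Q'$ be any positive semidefinite matrix of rank $k$. By elimination, write $Q'=\sum_{i=1}^kh_ib_ib_i^T$ with $h_i>0$, and let $W$ have rows $b_i^T$. For $\lambda\in\mathbb R^k$, define

$$\Theta(\lambda)=\sum_i\frac{\lambda_i^2}{2h_i}-\min_{x\in P}\Bigl\{\tfrac12x^TQx+(c+W^T\lambda)^Tx\Bigr\}.$$

The inner minimizer $x(\lambda)$ is unique. Hence $\Theta$ is differentiable and strongly convex, with

$$\partial\Theta/\partial\lambda_i=\lambda_i/h_i-b_i^Tx(\lambda).$$

At its minimizer, $W^T\lambda=Q'x(\lambda)$. Thus $x(\lambda)$ satisfies the optimality conditions for the Hessian $Q+Q'$.

We show by induction on dimension how to find the minimizer $\lambda_S$ of $\Theta$ on an affine manifold $S\subseteq\mathbb R^k$. Dimension zero is immediate. Otherwise run the algorithm of Theorem 4.2 on $c+W^T\lambda$, carrying $\lambda$ symbolically and deciding each comparison as it would be decided at $\lambda_S$.

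A comparison asks for the sign of an affine function $\ell(\lambda_S)$. If $\ell$ is constant on $S$, the sign is known. If not, recursively find the minimizer $\lambda'$ of $\Theta$ on $S\cap\{\ell=0\}$, and compute $\nabla\Theta(\lambda')$ by Theorem 4.2. There is a computable scalar $\gamma$ such that

$$\nabla\Theta(\lambda')^T(\lambda-\lambda')=\gamma\,\ell(\lambda)\qquad(\lambda\in S).$$

If $\gamma=0$, then $\lambda_S=\lambda'$, and we stop. Otherwise $\Theta(\lambda_S)<\Theta(\lambda')$, and convexity gives $\gamma\,\ell(\lambda_S)<0$. This decides the comparison.

If the symbolic run finishes, every comparison that is nonconstant on $S$ was strict at $\lambda_S$. Its affine output therefore equals $x(\lambda)$ on a neighborhood of $\lambda_S$ in $S$. On that neighborhood, the gradient of $\Theta$ along $S$ is a known affine map. Strong convexity makes this map nonsingular, so $\lambda_S$ is its unique zero and is found by solving a linear system.

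Each level of recursion multiplies the work by a polynomial factor. This establishes the following result.

**Proposition 5.1.** Let $P$ be a $\Delta$-polytope. Let $Q$ be positive definite and given in the form (7), and let $Q'$ be any real positive semidefinite matrix of rank $k$. Then $\frac12x^T(Q+Q')x+c^Tx$ can be minimized exactly over $P$ with $(n+r+\log(2\Delta))^{O(k+1)}$ arithmetic operations, comparisons and operations (L).

## Appendix II: Polytopes described by halfspaces

Cottle and Djang distinguish the least-distance problem for a convex hull from the problem for an intersection of halfspaces. Operation (L) gives implicit access to the first description. Its counterpart for the second is a *separation oracle*, which either accepts a point as belonging to $P$ or returns some violated facet inequality.

The two oracles are polynomially equivalent when the length of the right-hand sides is counted [10]. For bounds of the kind proved here, they differ.

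Consider the $\Delta$-polygons

$$P_k=\{(s,t):\ t\le3,\ \ t\ge\beta_i+i|s|\ \text{ for }k\le i\le\Delta\},$$

where $1=\beta_\Delta<\beta_{\Delta-1}<\dots<\beta_1<2$. The point of least norm in $P_k$ is $(0,\beta_k)$.

An adversary begins with $k=\Delta$ and answers according to $P_k$, with one exception. If the query is $(0,\beta_k)$, it first chooses $\beta_{k-1}$ and replaces $P_k$ by $P_{k-1}$.

Every point of $P_k$ other than $(0,\beta_k)$ satisfies $t>\beta_k+(k-1)|s|$. Thus $\beta_{k-1}-\beta_k$ can be taken so small that all previously accepted points remain feasible and all previous facet inequalities still define facets. All earlier answers then remain valid.

After fewer than $\Delta-1$ queries we still have $k\ge2$. Both $P_k$ and a suitable $P_{k-1}$ agree with all the answers, and their points of least norm differ. We conclude:

**Proposition 5.2.** A deterministic algorithm that finds the point of least norm in every $\Delta$-polygon, using only a separation oracle, makes at least $\Delta-1$ queries in the worst case.

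**Remark.** With linear minimization in place of separation, Theorem 4.2 requires only a number of queries polynomial in $\log(2\Delta)$.
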